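# The Complexity of Finite-Sum Learning under Arbitrary Minibatch Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity theory of finite sums charges one unit for each component gradient. On parallel hardware and in networks, however, the price of a minibatch is rarely the sum of the prices of its members. We determine the complexity for every cost function on minibatches, up to logarithmic factors, both for smooth strongly convex minimization and for strongly monotone equations. In each case the answer is given by one geometric constant, which measures the cost of approximating a sum of vectors within the span of some of its terms. The upper bound comes from an algorithm that uses batches of many scales at once. The lower bound holds for all randomized algorithms, already on quadratic and bilinear problems. When a batch of size $b$ costs $b^\alpha$ with $0<\alpha<1$, the optimal cost improves polynomially on existing guarantees and has a phase transition at $\alpha=1/2$.

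## I. Introduction

Many learning tasks fit one model to data that is split among examples, files, or devices. With $V=\{1,\dots,n\}$ indexing these parts, the task is

$$\min_{x\in\mathbb R^d}F(x)=\sum_{i\in V}f_i(x).\tag{1}$$

An algorithm repeatedly selects a minibatch $S\subseteq V$ and collects its gradients at some cost $c(S)$. The classical theory takes $c(S)=|S|$. On a parallel machine, $c(S)$ may instead be a concave function of $|S|$. In a storage system it may be the number of files needed to cover $S$. In a directed network it may be the length of the shortest tour from a server through $S$.

Let $\kappa$ be the condition number. Three ways of choosing the batches are standard.

1. Use $S=V$ at every step. Accelerated gradient descent then halves the error at cost $O(c(V)\sqrt\kappa)$ [1].
2. Sample one component per step, and occasionally compute a full gradient at a snapshot. This costs $O(n+\sqrt{n\kappa})$ when $c(S)=|S|$, which is optimal [2], [3].
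3. Keep the snapshot, and draw the batches from an arbitrary fixed distribution, which can be tuned to $c$ [4].

We ask for the least cost that any algorithm can achieve for a given $c$. The answer can be polynomially smaller than all three guarantees.

### A. Previous Work

For unit costs, lower bounds for (1) were proved in [5] under a linear span assumption, and in [3] for all randomized algorithms using non-quadratic components. Variance reduction for games and monotone equations was developed in [6], [7], where the cost is $O(n+\sqrt n\,\kappa)$. For span algorithms, Han et al. [8] matched this bound when the components are only Lipschitz on average. When every component is Lipschitz, their lower bound is of order $n+\kappa$.

Several particular non-uniform costs have also been studied. Gradient sliding treats one cheap and one expensive component [9]. The work in [10] gives different prices to a few client selection rules in non-convex federated learning. Network models account for delays [11], activated edges [12], steps of a random walk [13], or bandwidth [14]. To our knowledge, no earlier result identifies the complexity for a general set function $c$, or even for $c(S)=\sqrt{|S|}$.

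We use several known tools. Nested snapshots appear in non-convex optimization [15], and sample hierarchies appear in multilevel methods [16]. Pulling the iterate toward a snapshot comes from [2], [6], [7], proximal centers on several timescales from [17], and the reflected step from [18]. We remove bias by the random truncation of [19], and Proposition 1 uses Maurey's sampling argument [20]. Our hard instances extend Nesterov's chain [1]. The passage to arbitrary algorithms is related to the block Krylov reduction of [21].

### B. Contributions

We attach two constants, $K_2$ and $K_\infty$, to any cost function and any list of smoothness constants. For strong convexity parameter $\mu$, we show that the complexity of (1) is $\tilde\Theta(c(V)+K_2/\sqrt\mu)$. For strongly monotone equations, which include saddle-point problems, it is $\tilde\Theta(c(V)+K_\infty/\mu)$. One algorithm, Multi-Scale Batching (MSB), attains both bounds. The lower bounds use a tensor product construction that is hard for all sequences of batches simultaneously. For unit costs, it also closes the $\sqrt n$ gap left in [8] for gradient oracles.

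### C. Organization

Section II defines the model, and Section III introduces the two constants. Section IV explains the limitation of a single batch size, and Section V describes MSB. The main theorems are stated in Section VI. All proofs are in the Appendix.

## II. Problem Setting

### A. Objectives

Fix $L_1,\dots,L_n>0$, let $L=\sum_iL_i$, and let $0<\mu\le L$ and $\kappa=L/\mu$. Component $i$ holds an $L_i$-Lipschitz map $A_i:\mathbb R^d\to\mathbb R^d$. We seek the zero $x^*$ of $A=\sum_iA_i$ in two settings, indexed by $p\in\{2,\infty\}$.

- *Minimization* ($p=2$). Here $A_i=\nabla f_i$, each $f_i$ is convex, and $F$ is $\mu$-strongly convex. We put $\mathrm{err}(x)=F(x)-F(x^*)$, $\Lambda_2=\sqrt L$, and $\mu_2=\sqrt\mu$.
- *Equations* ($p=\infty$). Here $\langle A(x)-A(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. We put $\mathrm{err}(x)=\|x-x^*\|^2$, $\Lambda_\infty=L$, and $\mu_\infty=\mu$.

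### B. Minibatch Costs

In round $t$, an algorithm chooses a batch $S_t$ and a point $x_{t,i}$ for each $i\in S_t$. It receives the vectors $A_i(x_{t,i})$ and pays $c(S_t)$.

We assume that $c(\emptyset)=0$, that $c_{\min}=\min_ic(\{i\})>0$, and that $c$ is monotone and subadditive. The last two properties lose no generality. Any batch can be obtained over several rounds from its cheapest cover, so $c(S)$ may be replaced by the cost of that cover.

### C. Complexity

An algorithm knows $c$, $(L_i)$, $\mu$, and a starting point $x^0$. It may be adaptive and randomized, and its queries are unrestricted.

**Definition 1.** The complexity $\mathcal C_p(\epsilon)$ is the infimum of the worst-case expected cost over algorithms whose output $\hat x$ satisfies $\mathbb E\,\mathrm{err}(\hat x)\le\epsilon\,\mathrm{err}(x^0)$ on every instance in every dimension.

## III. The Carathéodory Constants

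### A. Definition and Examples

For a family $g=(g_i)_{i\in V}$ of vectors in a Euclidean space, write

$$s(g)=\sum_ig_i,\qquad U(S)=\operatorname{span}\{g_i:i\in S\},$$

$$\|g\|_2=\Big(\sum_i\frac{\|g_i\|^2}{L_i}\Big)^{1/2},\qquad \|g\|_\infty=\max_i\frac{\|g_i\|}{L_i}.$$

**Definition 2.** The *price* of $g$ is

$$B(g)=\min\big\{c(S):\operatorname{dist}(s(g),U(S))\le\tfrac12\|s(g)\|\big\}.$$

The *Carathéodory constants* are $K_p=\sup\{\|s(g)\|\,B(g):\|g\|_p\le1\}$.

We have $\|s(g)\|\le\Lambda_p\|g\|_p$, with equality when $g_i=L_ie$ for a fixed vector $e$. Hence

$$\Lambda_p\,c_{\min}\le K_p\le\Lambda_p\,c(V).\tag{2}$$

**Proposition 1.** *Suppose that $L_i=L/n$ and $c(S)=\psi(|S|)$, and let $\Psi=\max_{1\le b\le n}\psi(b)/\sqrt b$. Then $\Psi/4\le K_p/\Lambda_p\le\sqrt5\,\Psi$ for both values of $p$.*

The two constants differ in general. Take two components with $L_1=1\ge L_2$ and additive costs $1$ and $c_2$. The batch $\{1\}$ suffices unless $\|s(g)\|<2\|g_2\|$, so $K_2=\Theta(1+c_2\sqrt{L_2})$ and $K_\infty=\Theta(1+c_2L_2)$.

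### B. From Spans to Samplers

In Definition 2 the batch is chosen after $g$ is known. An algorithm must choose it without seeing $g$. This restriction costs only a constant factor, even if we also require unbiasedness.

**Lemma 1.** *For every $\delta>0$ there is a random vector $w\in\mathbb R^n$ such that $\mathbb Ew_i=1$ for all $i$,*

$$\mathbb E\Big\|\sum_iw_ig_i-s(g)\Big\|^2\le\delta^2\|g\|_p^2\ \text{ for all }g,\qquad\text{and}\qquad \mathbb E\,c(\operatorname{supp}w)\le\frac{400K_p}{\delta}.$$

We call such a $w$ a *$\delta$-sampler*.

## IV. The Single-Scale Problem

Let $L_i=L/n$ and $c(S)=|S|^\alpha$ with $0<\alpha\le1$. Suppose that we use batches of size $b$ and refresh the snapshot about every $m$ steps. For large $\kappa$, the guarantee of [4] gives a cost per halving of order

$$\big(1+\sqrt{m/b}\big)\big(b^\alpha+n^\alpha/m\big)\sqrt\kappa .$$

The best choice is $b=m=n^{\alpha/(1+\alpha)}$, which gives $n^{\alpha^2/(1+\alpha)}\sqrt\kappa$. In contrast, Proposition 1 shows that $K_2/\sqrt\mu$ has order $n^{\max\{\alpha-1/2,\,0\}}\sqrt\kappa$. The second exponent is strictly smaller for every $\alpha<1$.

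The loss arises because each step re-estimates the whole change in the gradient since the snapshot. Most of that change is old. When large batches are discounted, it is cheaper to estimate the old part once, accurately, and then reuse the estimate.

## V. MSB Algorithm

MSB keeps one snapshot on each level $j=0,\dots,J$. The *level-$j$ blocks* are the time intervals $\{1,\dots,2^j\}$, $\{2^j+1,\dots,2\cdot2^j\}$, and so on. For a sequence $(z_t)$, let $\bar z^j_t$ be its average over the $2^j$ times just before the level-$j$ block containing $t$. In particular, $\bar z^0_t=z_{t-1}$.

Let $J$ be the least positive integer with $J2^J\ge\Lambda_pc(V)/K_p$. By (2),

$$J\le1+\log_2\frac{c(V)}{c_{\min}},\qquad J2^J\le\frac{4\Lambda_pc(V)}{K_p}.\tag{3}$$

Let $T$ be the least multiple of $2^J$ that is at least $8(J+1)\Lambda_p/\mu_p$, and let $\delta=\Lambda_p/5$. Each level has a family $G^j_t=(G^j_{t,i})_{i\in V}$, whose entries are evaluated only when sampled.

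*Minimization.* Put $\tau=\frac12\sqrt{\mu/L}$, $\beta=2L\tau$, and $\theta_j=(1-\tau)2^{-j}/\sum_{k=0}^J2^{-k}$. Define

$$x_t=\tau z_{t-1}+\sum_{j=0}^J\theta_j\bar y^j_t,\qquad y_t=\tau z_t+\sum_{j=0}^J\theta_j\bar y^j_t,$$

$$G^0_{t,i}=\nabla f_i(x_t),\qquad G^j_{t,i}=\nabla f_i(\bar y^j_t)\quad(j\ge1).$$

*Equations.* Put $\beta=8L$ and $y_t=z_t$, and define

$$G^0_{t,i}=2A_i(z_{t-1})-A_i(z_{t-2}),\qquad G^j_{t,i}=A_i(\bar z^j_t)\quad(j\ge1).$$

**Algorithm 1: Multi-Scale Batching (one run)**

*Input:* $x^0$. *Initialization:* $y_t=z_t=x^0$ for all $t\le0$.

For $t=1,\dots,T$:

1. If $t$ begins a level-$J$ block, query all of $V$ and set $\hat g^J=s(G^J_t)$.
2. For each $j<J$ such that $t$ begins a level-$j$ block, draw a fresh $2^{-j}\delta$-sampler $w$ and set $\hat g^j=\sum_iw_i(G^j_{t,i}-G^{j+1}_{t,i})$.
3. Set $z_t=\arg\min_z\sum_{j=0}^J\big(\langle\hat g^j,z\rangle+2^{-j}\tfrac\beta2\|z-\bar z^j_t\|^2\big)$, and compute $y_t$.

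*Output:* $\frac1T\sum_{t=1}^Ty_t$.

**Remark 1 (Computing the samplers).** The samplers depend only on $c$ and $(L_i)$, so finding them requires no queries. For general $c$ we prove their existence but do not claim that they can be found in polynomial time. In the setting of Proposition 1 they are explicit: level $j$ draws $25\cdot4^j$ uniform indices, or takes all of $V$ if that is fewer.

## VI. Complexity Result

**Theorem 1 (Upper bound).** *For every cost function, $p\in\{2,\infty\}$, and $\epsilon\le1/2$, running Algorithm 1 successively $\lceil\log_2(1/\epsilon)\rceil$ times gives*

$$\mathcal C_p(\epsilon)=O\Big(\Big(c(V)+J^2\,\frac{K_p}{\mu_p}\Big)\log\frac1\epsilon\Big),$$

*where the hidden constant is absolute and $J\le1+\log_2(c(V)/c_{\min})$.*

**Theorem 2 (Lower bound).** *For every cost function, $p\in\{2,\infty\}$, and $\epsilon\le2^{-14}$, we have $\mathcal C_p(\epsilon)\ge c(V)/2$. If $K_p/\mu_p\ge10^4c(V)$, then also*

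$$\mathcal C_p(\epsilon)\ge2^{-13}\,\frac{K_p}{\mu_p}\ln\frac1\epsilon .$$

*Both bounds hold even if every $A_i$ is affine and monotone.*

At any fixed small accuracy, the complexity is therefore $c(V)+K_p/\mu_p$ up to a factor $O(J^2)$. When the second term dominates, the dependence on $\mu$ and $\epsilon$ is tight. We do not determine the optimal power of $J$.

For $c(S)=|S|^\alpha$ and equal $L_i$, the two complexities are

$$\tilde\Theta\big(n^\alpha+n^{\max\{\alpha-1/2,0\}}\sqrt\kappa\big)\qquad\text{and}\qquad\tilde\Theta\big(n^\alpha+n^{\max\{\alpha-1/2,0\}}\kappa\big).$$

Thus for $\alpha\le1/2$, an ill-conditioned sum of $n$ functions costs no more than a single function, up to logarithms. For $\alpha=1$, Theorem 2 shows that the $\sqrt{n\kappa}$ term of [3] is already necessary for quadratics. It also shows that the $\sqrt n\,\kappa$ term of [7] is necessary when every component is Lipschitz.

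The proofs must overcome three obstacles.

1. MSB reuses each estimate for many steps, so its error is correlated with the iterates.
2. For a general cost, a cheap batch may reveal part of a useful direction, and an algorithm may combine many such parts.
3. A randomized algorithm need not stay in the span of the vectors it has received.

The proximal terms in step 3 handle the first obstacle. Let

$$Z_j=\sum_{t=1}^T\mathbb E\|z_t-\bar z^j_t\|^2,\qquad\Gamma_j=\sum_{t=1}^T\mathbb E\|G^j_t-G^{j+1}_t\|_p^2 .$$

**Lemma 2.** *Algorithm 1 satisfies*

$$\sum_{t=1}^T\mathbb E\langle s(G^0_t),z_t-x^*\rangle\le\frac{(J+1)\beta}2\|x^0-x^*\|^2-\frac\beta2\mathbb E\|z_T-x^*\|^2-\frac\beta4\sum_{j\le J}2^{-j}Z_j+\frac{\delta^2}\beta\sum_{j<J}2^{-j}\Gamma_j .$$

For the second obstacle, we build instances whose solution is a sequence of tensor powers $(v^{\otimes k})_k$. Given a family $g$ in $\mathbb R^m$ and batches $S_1,S_2,\dots$, define subspaces $W_k(t)\subseteq(\mathbb R^m)^{\otimes k}$ by $W_0(t)=\mathbb R$ for $t\ge0$ and, for $k\ge1$,

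$$W_k(0)=\{0\},\qquad W_k(t)=W_k(t-1)+W_{k-1}(t-1)\otimes U(S_t).\tag{4}$$

**Lemma 3.** *Let $B>0$, and let $v\in U(V)$ be a nonzero vector with $\operatorname{dist}(v,U(S))\ge\|v\|/4$ whenever $c(S)<B$. If $\sum_{a\le t}c(S_a)\le2C$ and $k\ge64C/B+128$, then*

$$\operatorname{dist}^2(v^{\otimes k},W_k(t))\ge\tfrac12\|v\|^{2k}.$$

For the third obstacle, we take many copies of the instance and rotate them. A *lift* of affine maps $A_i(x)=P_ix-b_i$ on $\mathbb R^d$ is a family

$$x\mapsto O\big((P_i\otimes I_D)O^\top x-b_i\otimes e_1\big)$$

on $\mathbb R^d\otimes\mathbb R^D$, where $O$ is orthogonal. Its solution is $O(x^*\otimes e_1)$. Lifting preserves $\mathrm{err}(0)$ and all assumptions of Section II-A.

**Lemma 4.** *Let the $A_i$ be affine. Suppose that every batch sequence determines nested subspaces $W(0)\subseteq W(1)\subseteq\cdots$, with $W(t)$ depending only on $S_1,\dots,S_t$, such that*

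1. *$A_i(W(t-1))\subseteq W(t)$ for all $i\in S_t$, and*
2. *$\operatorname{dist}(x^*,W(t))\ge r$ whenever $\sum_{a\le t}c(S_a)\le2C$.*

*Then every randomized algorithm of expected cost at most $C$ has, on some lift, expected squared distance at least $r^2/8$ from the solution.*

## References

[1] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[2] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[3] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[4] X. Qian, Z. Qu, and P. Richtárik, "L-SVRG and L-Katyusha with arbitrary sampling," *JMLR*, 2021.

[5] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[6] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," *NeurIPS*, 2019.

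[7] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[8] Y. Han, G. Xie, and Z. Zhang, "Lower complexity bounds of finite-sum optimization problems: The results and construction," *JMLR*, 2024.

[9] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, 2022.

[10] X. Jiang, A. Rodomanov, and S. Stich, "Non-convex federated optimization under cost-aware client selection," preprint, 2025.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[12] A. Nabli and E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," *ICML*, 2023.

[13] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[14] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

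[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[16] F. Marini, M. Porcelli, and E. Riccietti, "A multilevel stochastic regularized first-order method with application to finite sum minimization," arXiv:2412.11630, 2024.

[17] J. Zhang and P. Jaillet, "Multi-timescale gradient sliding for distributed optimization," preprint, 2025.

[18] Y. Malitsky and M. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, 2020.

[19] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1981.

[21] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

## Appendix: Proofs

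### A. Intermediate Results

**Proof of Proposition 1.** By scaling, take $L=1$. Then $\|g\|_2\le\|g\|_\infty$, so $K_\infty\le K_2$.

Let $\|g\|_2\le1$ and $\sigma=\|s(g)\|\in(0,1]$. The average of $b$ independent copies of $ng_i$, with $i$ uniform, estimates $s(g)$ with mean squared error at most $1/b$. Hence $B(g)\le\psi(b)$ for $b=\min\{n,\lceil4/\sigma^2\rceil\}$. Since $b\le5/\sigma^2$, we get $\sigma B(g)\le\sqrt5\,\Psi$.

Conversely, fix $b\le n$ and form $b$ disjoint groups of $\lfloor n/b\rfloor$ indices. Put $g_i=e_k/n$ in group $k$, and $g_i=0$ outside the groups. Then $\|g\|_\infty=1$ and $\|s(g)\|\ge1/(2\sqrt b)$. A batch that attains $B(g)$ meets at least $3b/4$ groups, so $B(g)\ge\psi(b)/2$ by monotonicity and subadditivity. ∎

**Proof of Lemma 1.** Write $K=K_p$.

*Step 1: a known family.* Let $\|g\|_p\le1$, and start from $S=\emptyset$. Let $\Pi$ be the orthogonal projection onto $U(S)^\perp$, and let $\rho=\|\Pi s(g)\|$. The family $(\Pi g_i)_i$ has norm at most one and sum $\Pi s(g)$. By Definition 2, adding to $S$ some batch of cost at most $K/\rho$ at least halves $\rho$. Repeat this while $\rho>\delta$.

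Read backward, the costs are at most $K/\delta,\ K/(2\delta),\dots$. Hence there is a vector $w$ with $c(\operatorname{supp}w)\le2K/\delta$ and $\|\sum_i(w_i-1)g_i\|\le\delta$.

*Step 2: an unknown family.* The Gram matrices of the families with $\|g\|_p\le1$ form a compact convex set $\mathcal Q$. Define

$$\Phi(w,Q)=\frac{\delta\,c(\operatorname{supp}w)}{2K}+\frac{(w-\mathbf 1)^\top Q(w-\mathbf 1)}{\delta^2},$$

which is affine in $Q$. By Step 1, the open sets $\{Q:\Phi(w,Q)<3\}$ cover $\mathcal Q$. Choose a finite subcover. The minimax theorem gives a distribution on the corresponding vectors $w$ with $\mathbb E\Phi(w,Q)\le3$ for all $Q\in\mathcal Q$. Its expected cost is at most $6K/\delta$, and its mean squared error is at most $3\delta^2\|g\|_p^2$ for every $g$.

*Step 3: removing the bias.* Let $w^{(k)}$, $k\ge0$, be independent draws from Step 2 at accuracies $2^{-k}\delta$. Independently, draw $R\ge1$ with $\Pr(R=k)=q_k=2\cdot3^{-k}$, and put

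$$w=w^{(0)}+\big(w^{(R)}-w^{(R-1)}\big)/q_R .$$

For $\|g\|_p\le1$, the triangle inequality in $L^2$ bounds the root mean squared error by

$$\sqrt3\,\delta+\Big(\sum_{k\ge1}\frac{27\cdot4^{-k}\delta^2}{q_k}\Big)^{1/2}\le9\delta .$$

Families with one nonzero entry show that $w$ is square integrable and that $\mathbb Ew^{(k)}\to\mathbf 1$. The mean of $w$ telescopes to this limit. The expected cost is at most

$$\frac{6K}\delta\Big(1+\sum_{k\ge1}q_k(2^k+2^{k-1})\Big)=\frac{42K}\delta .$$

Replacing $\delta$ by $\delta/9$ finishes the proof. ∎

**Proof of Lemma 2.** For a convex function $\phi$, Jensen's inequality on each block gives

$$\sum_{t=1}^T\phi(\bar z^j_t)\le2^j\phi(x^0)+\sum_{t=1}^{T-2^j}\phi(z_t),\tag{5}$$

and the same holds for $(y_t)$.

Let $\beta_j=2^{-j}\beta$, and let $\hat g_t$ be the value of $\sum_j\hat g^j$ at time $t$. The optimality condition in step 3 is $\hat g_t=\sum_j\beta_j(\bar z^j_t-z_t)$, so

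$$\langle\hat g_t,z_t-x^*\rangle=\sum_j\frac{\beta_j}2\big(\|\bar z^j_t-x^*\|^2-\|z_t-x^*\|^2-\|z_t-\bar z^j_t\|^2\big).$$

Summing over $t$ and applying (5) with $\phi=\|\cdot-x^*\|^2$ yields

$$\sum_t\mathbb E\langle\hat g_t,z_t-x^*\rangle\le\frac{(J+1)\beta}2\|x^0-x^*\|^2-\frac\beta2\mathbb E\|z_T-x^*\|^2-\sum_j\frac{\beta_j}2Z_j.\tag{6}$$

For $j<J$, let $e^j_t=\hat g^j-s(G^j_t-G^{j+1}_t)$. Then $\hat g_t=s(G^0_t)+\sum_{j<J}e^j_t$. The blocks are nested, so $G^j_t$, $G^{j+1}_t$, and $\bar z^j_t$ are constant on each level-$j$ block. They are also determined before the sampler of that block is drawn. Hence $\mathbb E\langle e^j_t,\bar z^j_t-x^*\rangle=0$, and

$$-\mathbb E\langle e^j_t,z_t-x^*\rangle=-\mathbb E\langle e^j_t,z_t-\bar z^j_t\rangle\le\frac{\beta_j}4\mathbb E\|z_t-\bar z^j_t\|^2+\frac{\mathbb E\|e^j_t\|^2}{\beta_j}.$$

Lemma 1 gives $\sum_t\mathbb E\|e^j_t\|^2\le4^{-j}\delta^2\Gamma_j$. Adding these bounds to (6) proves the claim. ∎

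**Proof of Lemma 3.** Normalize $\|v\|=1$, and set $S_a=V$ for all $a>t$. Write $\Pi_W$ for the orthogonal projection onto $W$. Define

$$\varphi_k(b)=\|\Pi_{W_k(b)}v^{\otimes k}\|^2,\qquad\rho(a,b)=\|\Pi_{U(S_{a+1}\cup\dots\cup S_b)}v\|^2,$$

with the convention $W_k(-1)=\{0\}$ for all $k$.

Let $E_a$ be the orthogonal complement of $W_{k-1}(a-1)$ in $W_{k-1}(a)$. Unrolling (4) and collecting the terms that contain each $E_a$ gives

$$W_k(b)=\bigoplus_{a=0}^{b-1}E_a\otimes U(S_{a+1}\cup\dots\cup S_b).$$

This sum is orthogonal because the $E_a$ are mutually orthogonal. Therefore

$$\varphi_k(b)=\sum_{a=0}^{b-1}\big(\varphi_{k-1}(a)-\varphi_{k-1}(a-1)\big)\rho(a,b).\tag{7}$$

For fixed $a$, the function $\rho(a,\cdot)$ is nondecreasing, vanishes at $a$, and eventually equals one. We can thus define a Markov chain of times $0=\nu_0<\nu_1<\cdots$ by

$$\Pr(\nu_k\le b\mid\nu_{k-1}=a)=\rho(a,b).$$

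By (7) and induction, $\varphi_k(b)=\Pr(\nu_k\le b)$.

Call step $l$ *expensive* if the rounds $\nu_{l-1}+1,\dots,\nu_l$ have total cost at least $B$. If the rounds $a+1,\dots,b$ cost less than $B$, then so does the union of their batches, and $\rho(a,b)\le15/16$. Each step is therefore expensive with conditional probability at least $1/16$. Hence the number of expensive steps among the first $k$ stochastically dominates $X\sim\mathrm{Bin}(k,1/16)$.

If $\nu_k\le t$, this number is at most $2C/B\le k/32$. Chebyshev's inequality now gives

$$\varphi_k(t)\le\Pr(X\le k/32)\le64/k\le\tfrac12.\qquad∎$$

**Proof of Lemma 4.** Stop the algorithm before its cost would exceed $2C$. Counting its output, it names at most $q=\lceil2nC/c_{\min}\rceil+1$ points. Take $D=8qd$, and let $O$ be Haar distributed.

Draw $q$ independent standard Gaussian vectors in $\mathbb R^d\otimes\mathbb R^D$. View them as $d\times D$ matrices, and let $\Xi\subseteq\mathbb R^D$ be the span of all their rows. Rotation invariance gives $\mathbb E\|\Pi_\Xi e_1\|^2\le qd/D=1/8$.

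Fix the algorithm's random seed. We generate $O$ gradually, maintaining a subspace $Y$ on which $O$ has been revealed. By invariance of Haar measure, the restriction of $O$ to $Y^\perp$ is conditionally a uniform isometry onto $(OY)^\perp$. There are two kinds of update.

- Suppose that the algorithm names a point $x\notin OY$. Let $x'$ be its normalized component orthogonal to $OY$. Then $O^\top x'$ is uniform on the unit sphere of $Y^\perp$. We generate it by projecting the next unused Gaussian vector onto $Y^\perp$ and normalizing. This enlarges $Y$ by the span of that Gaussian vector, after which $O^\top x\in Y$.
- To answer a query $(i,x)$, we compute $a=(P_i\otimes I)O^\top x-b_i\otimes e_1$. We then draw $Oa$ from its conditional law and add $a$ to $Y$.

In each round, we process all query points before any answer. We claim that after round $t$,

$$Y\subseteq W(t)\otimes e_1+\mathbb R^d\otimes\Xi .$$

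The Gaussian vectors lie in the second summand. By induction, each query in round $t$ therefore has the form $O^\top x=y\otimes e_1+\zeta$, with $y\in W(t-1)$ and $\zeta\in\mathbb R^d\otimes\Xi$. Its answer is $a=A_i(y)\otimes e_1+(P_i\otimes I)\zeta$, and hypothesis 1 proves the claim.

If the algorithm finishes within the budget after $t$ rounds, its output likewise satisfies $O^\top\hat x=y\otimes e_1+\zeta$ with $y\in W(t)$. Projecting onto $\mathbb R^d\otimes\Xi^\perp$ gives

$$\|\hat x-O(x^*\otimes e_1)\|^2\ge\|y-x^*\|^2\big(1-\|\Pi_\Xi e_1\|^2\big).$$

By Markov's inequality, the budget is exceeded with probability at most $1/2$, and $\|\Pi_\Xi e_1\|^2>1/2$ with probability at most $1/4$. So the squared distance is at least $r^2/2$ with probability at least $1/4$. Averaging over $O$ gives the required lift. ∎

### B. Formal Proof of Theorem 1

We show that one run halves the expected error, and then bound its cost.

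*Minimization.* Let $\ell_t(y)=F(x_t)+\langle\nabla F(x_t),y-x_t\rangle$. Put $\Delta^j_t=F(\bar y^j_t)-\ell_t(\bar y^j_t)\ge0$ and $\Delta_j=\sum_t\mathbb E\Delta^j_t$. Since $y_t-x_t=\tau(z_t-z_{t-1})$, smoothness gives

$$F(y_t)\le\tau\ell_t(z_t)+\sum_j\theta_j\ell_t(\bar y^j_t)+\frac{L\tau^2}2\|z_t-z_{t-1}\|^2 .$$

Using $\ell_t(x^*)\le F(x^*)$, we obtain

$$\mathrm{err}(y_t)\le\sum_j\theta_j\big(\mathrm{err}(\bar y^j_t)-\Delta^j_t\big)+\tau\langle\nabla F(x_t),z_t-x^*\rangle+\frac{L\tau^2}2\|z_t-z_{t-1}\|^2 .$$

Sum over $t$ and apply (5) with $\phi=\mathrm{err}$. Since $\sum_j\theta_j=1-\tau$ and $2^{-j}/4\le\theta_j\le2^{-j}$,

$$\tau\sum_t\mathbb E\,\mathrm{err}(y_t)\le(J+1)\,\mathrm{err}(x^0)-\frac14\sum_j2^{-j}\Delta_j+\tau\sum_t\mathbb E\langle s(G^0_t),z_t-x^*\rangle+\frac{L\tau^2}2Z_0.\tag{8}$$

A convex $L_i$-smooth function satisfies [1, Theorem 2.1.5]

$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L_i\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big).$$

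Dividing by $L_i$ and summing over $i$ gives $\|G^j_t-G^0_t\|_2^2\le2\Delta^j_t$. Thus $\Gamma_j\le4(\Delta_j+\Delta_{j+1})$, and

$$\sum_{j<J}2^{-j}\Gamma_j\le12\sum_{j\le J}2^{-j}\Delta_j .$$

Now insert Lemma 2 into (8). The $Z_0$ terms cancel because $\tau\beta/4=L\tau^2/2$. The $\Delta_j$ terms have a nonpositive total because $12\tau\delta^2/\beta=12/50<1/4$. What remains is

$$\tau\sum_t\mathbb E\,\mathrm{err}(y_t)\le(J+1)\Big(\mathrm{err}(x^0)+\frac\mu4\|x^0-x^*\|^2\Big)\le\frac32(J+1)\,\mathrm{err}(x^0).$$

Since $\tau T\ge4(J+1)$, convexity shows that the output has expected error at most $\mathrm{err}(x^0)/2$.

*Equations.* Let $d_t=A(z_t)-A(z_{t-1})$. Then $d_0=0$ and $A(z_t)=s(G^0_t)+d_t-d_{t-1}$. Summation by parts and the $L$-Lipschitz property of $A$ give

$$\begin{aligned}\sum_t\langle d_t-d_{t-1},z_t-x^*\rangle&=\langle d_T,z_T-x^*\rangle-\sum_t\langle d_{t-1},z_t-z_{t-1}\rangle\\&\le\frac L2\|z_T-x^*\|^2+L\sum_t\|z_t-z_{t-1}\|^2 .\end{aligned}\tag{9}$$

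For $j\ge1$ we have $\|G^j_t-G^{j+1}_t\|_\infty\le\|z_t-\bar z^j_t\|+\|z_t-\bar z^{j+1}_t\|$. For $j=0$ the same bound holds with the extra term $\|z_{t-1}-z_{t-2}\|$. Hence $\Gamma_j\le6Z_j+3Z_{j+1}$ for all $j<J$, and

$$\sum_{j<J}2^{-j}\Gamma_j\le12\sum_{j\le J}2^{-j}Z_j .$$

Add the expectation of (9) to Lemma 2. Since $\beta/4=2L$ and $12\delta^2/\beta\le L$, all terms other than the initial distance have a nonpositive total. Strong monotonicity then gives

$$\mu\sum_t\mathbb E\|z_t-x^*\|^2\le\sum_t\mathbb E\langle A(z_t),z_t-x^*\rangle\le4(J+1)L\|x^0-x^*\|^2 .$$

Since $T\ge8(J+1)L/\mu$, the expected error is again halved.

*Cost.* Level $j<J$ is refreshed $T/2^j$ times. Each refresh takes at most three rounds on the support of a $2^{-j}\delta$-sampler. By Lemma 1 and the choice of $J$, one run has expected cost at most

$$T\Big(\frac{6000JK_p}{\Lambda_p}+\frac{c(V)}{2^J}\Big)\le\frac{6001\,JK_p}{\Lambda_p}\,T .$$

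Using $T\le16J\Lambda_p/\mu_p+2^J$ and (3), this is $O(J^2K_p/\mu_p+c(V))$. Restarting each run from the previous output completes the proof. ∎

### C. Formal Proof of Theorem 2

Take $x^0=0$. Consider an algorithm that achieves accuracy $\epsilon$ at expected cost at most $C$ on every instance.

*Step 1: the bound $c(V)/2$.* In $\mathbb R^n$, let

$$A_i(x)=\frac{\mu L_i}Lx-b_i,\qquad b_i=e_i-\frac{1-\eta}n\mathbf 1,$$

where $\eta>0$ is small. This instance is valid in both settings. Its solution is $x^*=\eta\mathbf 1/\mu$, and $\mathrm{err}(x)$ is proportional to $\|x-x^*\|^2$. Let $W(t)$ be the span of the $b_i$ with $i\in S_1\cup\dots\cup S_t$.

If $2C<c(V)$, every sequence of cost at most $2C$ misses some index $j$. Then $W(t)$ is orthogonal to $\mathbf 1+\frac{\eta n}{1-\eta}e_j$, so $\operatorname{dist}(x^*,W(t))\ge\|x^*\|/2$ for small $\eta$. Lemma 4 gives $\epsilon\ge1/32$, a contradiction.

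*Step 2: setup for the main bound.* Assume that $K_p/\mu_p\ge10^4c(V)$. Choose a family $g$ in $\mathbb R^m$ with $\|g\|_p\le1$ and $\sigma B\ge K_p/2$, where $\sigma=\|s(g)\|$ and $B=B(g)$. Let $u=s(g)/\sigma$. Since $B\le c(V)$,

$$4\mu_p/\sigma\le8\cdot10^{-4}.\tag{10}$$

As $\sigma\le\Lambda_p$, this also gives $\mu\le L/4$.

The variable will be $x=(x_0,\dots,x_N)$ with $x_k\in(\mathbb R^m)^{\otimes k}$, where $N$ is chosen in Step 5. Operators of the form $I\otimes M$ apply $M$ to the last tensor factor. In each setting we construct an instance whose solution is $x^*_k=v^{\otimes k}$, where for some $\gamma$,

$$v\in U(V),\qquad1-\gamma\le\|v\|\le1,\qquad\|v-u\|^2\le\gamma,\qquad0<\gamma\le4\mu_p/\sigma.\tag{11}$$

*Step 3: the minimization instance.* Let $h_i=g_i/\|g_i\|$, with $h_i=0$ if $g_i=0$, and let $H=\frac18\sum_iL_ih_ih_i^\top$. Cauchy–Schwarz gives $\langle s(g),y\rangle^2\le\sum_iL_i\langle h_i,y\rangle^2$ for every $y$. Hence $H\succeq\frac{\sigma^2}8uu^\top$, and

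$$u^\top(H+\lambda I)^{-1}u\le8/\sigma^2\qquad\text{for all }\lambda>0.$$

The function $\lambda\mapsto\lambda^2u^\top(H+\lambda I)^{-1}u$ is continuous and ranges from $0$ to $\infty$. Choose $\lambda$ at which it equals $\mu$, and put

$$\gamma=\frac\mu\lambda=\lambda u^\top(H+\lambda I)^{-1}u,\qquad v=H(H+\lambda I)^{-1}u .$$

Then $\mu\le8\lambda^2/\sigma^2$, so $\gamma\le\sqrt{8\mu}/\sigma$. Moreover, $v\in U(V)$, $\|v\|\le1$, $\langle u,v\rangle=1-\gamma$, and

$$\|v-u\|^2=\lambda^2u^\top(H+\lambda I)^{-2}u\le\gamma .$$

This proves (11). We also have $0\le\lambda-\mu=\lambda\langle u,v\rangle\le u^\top Hu\le L/8$. Define

$$f_i(x)=\frac{L_i}{16}\sum_{k=1}^N\big\|(I\otimes h_i^\top)(x_k-x_{k-1}\otimes u)\big\|^2+\frac{L_i}L\Big(\frac\mu2\|x\|^2+\frac{\lambda-\mu}2\|x_N\|^2-\lambda x_0\Big).$$

Each $f_i$ is a convex quadratic whose Hessian has norm at most $L_i(\frac12+\frac14+\frac18)\le L_i$. Their sum is $\mu$-strongly convex.

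Since $H(v-u)=-\lambda v$, at the point $x_k=v^{\otimes k}$ we have $(I\otimes H)(x_k-x_{k-1}\otimes u)=-\lambda v^{\otimes k}$. For $k<N$, block $k$ of $\nabla F$ at this point is

$$\big(-\lambda+\lambda\langle u,v\rangle+\mu\big)v^{\otimes k}=0,$$

where for $k=0$ the term $-\lambda$ comes from the linear part. Block $N$ is $(-\lambda+\lambda)v^{\otimes N}=0$. So this point is $x^*$, and $\mathrm{err}(0)=\lambda/2$.

*Step 4: the equation instance.* Let $a\in(0,1)$ solve $\frac\sigma4(1-a^2)=\mu a$. Put $v=au$ and $\gamma=1-a$. Then $\gamma\le1-a^2\le4\mu/\sigma$, and (11) holds. Define

$$A_i(x)_k=\frac14\Big((I\otimes g_i^\top)x_{k+1}-x_{k-1}\otimes g_i\Big)+\frac{L_i}L\Big(\mu x_k+\frac{\sigma a}4x_N1_{\{k=N\}}-\frac\sigma{4a}1_{\{k=0\}}\Big),$$

where terms involving $x_{-1}$ or $x_{N+1}$ are omitted.

The first part is a skew-symmetric linear map of norm at most $L_i/2$. The second is monotone and $L_i/2$-Lipschitz. Thus $A_i$ is monotone and $L_i$-Lipschitz, and $A$ is $\mu$-strongly monotone. This is a regularized bilinear game between the even and the odd blocks. At $x_k=v^{\otimes k}$, every block of $A$ equals

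$$\Big(\frac{\sigma a}4-\frac\sigma{4a}+\mu\Big)v^{\otimes k}=0,$$

so this point is $x^*$.

*Step 5: applying the lemmas.* Let $W(t)=\bigoplus_{k=0}^NW_k(t)$, with $W_k(t)$ as in (4). We first check hypothesis 1 of Lemma 4. Take $x\in W(t-1)$ and $i\in S_t$.

Both $x_k$ and $x_{k-1}\otimes u$ lie in $W_{k-1}(t-1)\otimes\mathbb R^m$. Contracting the last factor of either one gives a vector in $W_{k-1}(t-1)$. In both instances, the term coupling blocks $k-1$ and $k$ therefore contributes an element of $W_{k-1}(t-1)$ to block $k-1$ of $A_i(x)$. It contributes an element of $W_{k-1}(t-1)\otimes g_i$ to block $k$. The remaining terms rescale blocks of $x$ or lie in block $0$. Hence $A_i(x)\in W(t)$.

Next, if $c(S)<B$, then $\operatorname{dist}(u,U(S))>1/2$ by the definition of $B$. By (10) and (11),

$$\operatorname{dist}(v,U(S))\ge\tfrac12-\sqrt\gamma\ge\|v\|/4 .$$

Put $k_0=\lceil64C/B\rceil+128$ and take $N\ge\max\{2k_0,1/\gamma\}$. For every batch sequence of cost at most $2C$, Lemma 3 gives

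$$\operatorname{dist}^2(x^*,W(t))\ge\frac12\sum_{k=k_0}^N\|v\|^{2k}\ge\frac14\|v\|^{2k_0}\|x^*\|^2\ge\frac14e^{-4\gamma k_0}\|x^*\|^2 .$$

This is hypothesis 2 of Lemma 4.

For minimization, $\|x^*\|^2\ge\sum_{k=0}^N(1-\gamma)^{2k}\ge1/(4\gamma)$, so $\mathrm{err}(0)=\mu/(2\gamma)\le2\mu\|x^*\|^2$. Together with strong convexity, this gives

$$\frac{\mathrm{err}(x)}{\mathrm{err}(0)}\ge\frac{\|x-x^*\|^2}{4\|x^*\|^2}.$$

The same inequality is immediate for equations, and in both settings it also holds on every lift. Lemma 4 therefore yields $\epsilon\ge2^{-7}e^{-4\gamma k_0}$. Since $\epsilon\le2^{-14}$, it follows that

$$\ln\frac1\epsilon\le8\gamma k_0\le\frac{512\,\gamma C}B+1032\,\gamma .$$

By (10) and (11), $1032\gamma\le1\le\frac12\ln(1/\epsilon)$. We conclude that

$$C\ge\frac B{2^{10}\gamma}\ln\frac1\epsilon\ge\frac{\sigma B}{2^{12}\mu_p}\ln\frac1\epsilon\ge\frac{K_p}{2^{13}\mu_p}\ln\frac1\epsilon .\qquad∎$$
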